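# Two Steps of Lookahead Suffice for Universal Computation in Receding Horizon Mean Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a receding horizon (RH) equilibrium of a mean field game, agents solve the game over the next $H$ steps, play the first step, and plan again. The concept was proposed as a more realistic and possibly more tractable alternative to the Nash equilibrium (NE). We study its long-run behavior in finite crowd-aversion games on directed graphs, which are monotone potential games. For $H=1$, logit populations converge in every mixing game. For each $H\ge2$, RH NE can simulate any saturated-linear recurrent network exactly. Predicting the population to a constant accuracy is then PSPACE-hard, even with mixing transitions, strictly increasing congestion and logit noise of inverse polynomial temperature. In the same games, the long-run average of the full-horizon NE is computable in polynomial time. Without mixing or noise, there is a single game in which convergence is undecidable for every $H\ge2$. Finally, in mixing games with reversible moves, entropy-regularized RH equilibria converge exponentially for every $H$, at a rate independent of $H$.

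## 1 Introduction

Mean field games (MFGs) describe large populations through one representative agent and the distribution of all others (Lasry and Lions 2007). Finding an NE of a general finite MFG is PPAD-complete (Yardim, Goldman, and He 2024). Monotone games, in which agents dislike crowds, are the standard well-behaved class. Their equilibria can be learned by fictitious play (Perrin et al. 2020), and under suitable conditions they stay near a stationary state over long horizons (Gomes, Mohr, and Souza 2010).

An NE requires agents to plan until the end of the game. Eich et al. (2024) relax this requirement by introducing RH equilibria, in which agents look only $H$ steps ahead. They combine this model with quantal response and entropy regularization. They also prove that fictitious play solves each regularized $H$-step game in the monotone case, and they propose solving all of these games in parallel.

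That analysis concerns the individual planning windows. The observed behavior is the trajectory obtained by chaining the windows together. Does it settle when the game lasts much longer than the lookahead? Does more lookahead help? Is it easier to predict than rational play? We answer these questions for games in which agents move on a graph and pay for congestion at their own location.

Earlier work relates model predictive control to best-reply dynamics in MFGs (Degond, Herty, and Liu 2017) and uses it to control populations (Inoue et al. 2021). For games with finitely many players, Hall et al. (2025) give sufficient conditions for RH stability. Salizzoni et al. (2026) show that long horizons need not stabilize general-sum linear-quadratic games. In traffic models, drivers who keep replanning from current delays can cycle forever (Graf, Harks, and Sering 2020).

The closest universality results that we know concern other dynamics. Heavily discounted concave planning problems can have arbitrary smooth policy functions (Boldrin and Montrucchio 1986), and replicator dynamics in general matrix games are Turing complete (Andrade, Frongillo, and Piliouras 2023). These constructions encode the target system in a general payoff interaction. In ours, the only interaction is linear congestion at the agent's own state.

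The contributions are the following:

- For $H=1$, logit RH dynamics are nonexpansive on every graph, and they converge in mixing games (Thm. 1).
- In mixing games with reversible moves, entropy-regularized RH play is an alternating minimization. It converges exponentially, uniformly in $H$ (Thm. 2).
- For each $H\ge2$, RH NE on directed graphs simulate arbitrary saturated-linear networks, and approximate equilibria do so with a small error per step (Thm. 3).
- For each $H\ge 2$ and inverse polynomial noise, prediction is PSPACE-hard over long times and P-hard over polynomial times (Thm. 4).
- In one fixed, non-mixing game, convergence of RH NE is undecidable for every $H\ge2$ (Thm. 5).

## 2 Equilibria in Crowd Games

This section defines the games and recalls the equilibrium notions of Eich et al. (2024). Longer proofs are given in the appendix.

*Notation: $\mathcal P(\mathcal X)$ is the set of probability vectors on a finite set $\mathcal X$, and $\|\cdot\|$ is the $L_1$ norm. We write $\operatorname{sp}v=\max v-\min v$. The function $\sigma(a)=\min(1,\max(0,a))$ acts on vectors coordinatewise.*

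### 2.1 Crowd Games

**Definition 1 (Crowd game).** Let $(\mathcal X,E)$ be a finite directed graph. The actions at a state $x$ are its out-neighbors $\mathcal U(x)\neq\emptyset$. Given the mean field (MF) $\mu\in\mathcal P(\mathcal X)$, transitions and rewards are
$$p(x'\mid x,u)=q\,\mathbf 1_{x'=u}+\delta\,\nu(x'),\qquad r(x,u,\mu)=w(x,u)-c_x(\mu(x)).$$
Here $\delta\in[0,1)$ is a reset probability, $q=1-\delta$ and $\nu\in\mathcal P(\mathcal X)$. Each congestion cost $c_x:[0,1]\to\mathbb R$ is continuous and nondecreasing.

Thus an agent moves where it wants, unless it is reset to a state drawn from $\nu$. Crowd games are time-homogeneous and monotone, and their transitions do not depend on the MF. The vector $c(\mu)=(c_x(\mu(x)))_x$ is the gradient of the convex potential $F(\mu)=\sum_x\int_0^{\mu(x)}c_x$.

**Assumption 1 (Mixing).** Either $\delta>0$, or the graph is primitive: for some $d$, every state can be reached from every state by a walk of exactly $d$ edges.

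### 2.2 Notions of Receding Horizon Equilibria

**Window games.** The window game from $\mu$ has steps $s=0,\dots,H$. A policy $\pi=(\pi_0,\dots,\pi_H)$ induces a forecast $m_0=\mu,m_1,\dots,m_H$ through $p$. With $V_{H+1}=0$, let
$$Q_s(x,u)=r(x,u,m_s)+qV_{s+1}(u)+\delta\langle\nu,V_{s+1}\rangle .$$
The four equilibrium types impose the following conditions, where $\alpha>0$ is the temperature.

| Type | Policy $\pi_s(\cdot\mid x)$ | Value $V_s(x)$ |
|---|---|---|
| NE | maximizes $Q_s(x,\cdot)$ if $m_s(x)>0$ | $\max_uQ_s(x,u)$ |
| Q$^\pi$RE | $\propto e^{Q_s(x,\cdot)/\alpha}$ | $\sum_u\pi_s(u\mid x)Q_s(x,u)$ |
| Q$^*$RE | $\propto e^{Q_s(x,\cdot)/\alpha}$ | $\max_uQ_s(x,u)$ |
| RE | $\propto e^{Q_s(x,\cdot)/\alpha}$ | $\alpha\log\sum_ue^{Q_s(x,u)/\alpha}$ |

Q$^\pi$RE and Q$^*$RE are quantal response equilibria, and RE is the entropy-regularized equilibrium. We call these three the *logit types*. All four types exist by the usual fixed-point arguments (Cui and Koeppl 2021; Eich et al. 2024).

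Let $Q^*,V^*$ be the optimal values against the forecast of $\pi$. By telescoping, the exploitability of $\pi$ equals
$$\mathcal E(\pi)=\sum_{s,x,u}m_s(x)\,\pi_s(u\mid x)\,\big(V_s^*(x)-Q^*_s(x,u)\big).\tag{1}$$
We call $\pi$ an $\epsilon$-NE if $\mathcal E(\pi)\le\epsilon$.

**Definition 2 (RH flow).** An RH flow of a given type is a sequence $(\mu_t)_{t\ge0}$ in which each $\mu_{t+1}$ is the forecast $m_1$ of a window equilibrium of that type from $\mu_t$. An $\epsilon$-RH flow is defined in the same way using $\epsilon$-NE.

In a game of finite duration, this is the implemented MF until the windows reach the final time. Statements about all $\epsilon$-RH flows cover all four types at once.

**Lemma 1.** An RH flow of a logit type is an $\epsilon$-RH flow with $\epsilon=\alpha(H+1)\log|\mathcal X|$. If all rewards are changed by at most $\eta$, an $\epsilon$-RH flow remains an $(\epsilon+2(H+1)\eta)$-RH flow.

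### 2.3 Comparison with Full-Horizon Equilibria

Our baseline is the turnpike property of agents who plan to the end. It is a standard consequence of monotonicity (compare Gomes, Mohr, and Souza 2010), and we prove the form that we need for completeness.

For $\gamma\in\mathcal P(E)$ with marginals $\gamma^1,\gamma^2$ and for $\alpha\geq0$, define the concave function
$$\mathcal R(\gamma)=\sum_{(x,u)\in E}\gamma(x,u)\Big(w(x,u)-\alpha\log\frac{\gamma(x,u)}{\gamma^1(x)}\Big).$$
Call $\gamma$ stationary if $\gamma^1=q\gamma^2+\delta\nu$. Let $\bar\gamma$ maximize $\mathcal R(\gamma)-F(\gamma^1)$ over stationary $\gamma$, and put $\bar\mu=\bar\gamma^1$.

**Proposition 1.** Under Assm. 1, there is a constant $B$, independent of $T$, such that the MF of every NE ($\alpha=0$) or RE ($\alpha>0$) of the $T$-step game satisfies
$$\sum_{t<T}\langle c(\mu_t)-c(\bar\mu),\mu_t-\bar\mu\rangle\le2B .$$

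If all $c_x$ have slope at least $\kappa>0$, it follows that $\|\mu_t-\bar\mu\|\le\eta$ at all but $2B|\mathcal X|/(\kappa\eta^2)$ times.

## 3 Long-Run Behavior of RH Equilibria

### 3.1 Convergence

**One step of lookahead.** When agents look one step ahead, their possible destinations are substitutes. This gives a comparison argument in the spirit of Crandall and Tartar (1980).

**Theorem 1.** Let $H=1$. Fix a logit type, or fix the type NE and assume that all $c_x$ are strictly increasing. Then any two RH flows satisfy
$$\|\mu_{t+1}-\mu'_{t+1}\|\le(1-\delta)\|\mu_t-\mu'_t\| .$$
If $\delta>0$, all RH flows converge to a common limit. For the logit types, this also holds if $\delta=0$ and the graph is primitive.

*Proof of Thm. 1.* For every type, $V_1(u)=g(u)-c_u(m_1(u))$, where $g$ does not depend on the MF. Hence $\pi_0(\cdot\mid x)$ is a softmax or greedy response to the scores
$$w(x,u)+q\,g(u)-q\,c_u(m_1(u)).$$
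For NE, we may choose $\pi_0$ to be greedy also at states without mass.

Take window equilibria from $\mu$ and $\mu'$, and let $\mathcal S=\{u:m_1(u)>m_1'(u)\}$. The primed scores are weakly higher on $\mathcal S$ and weakly lower outside it. For softmax responses, this gives $\pi_0(\mathcal S\mid x)\le\pi_0'(\mathcal S\mid x)$. For NE, the primed scores are strictly higher on $\mathcal S$. So $\pi_0(\mathcal S\mid x)>0$ implies $\pi_0'(\mathcal S\mid x)=1$, and the same inequality holds. Therefore
$$\tfrac12\|m_1-m_1'\|=m_1(\mathcal S)-m'_1(\mathcal S)\le q\sum_x(\mu(x)-\mu'(x))\,\pi_0'(\mathcal S\mid x)\le\tfrac q2\|\mu-\mu'\|.\tag{2}$$
Thus $\Phi(\mu)=m_1$ is well defined and $q$-Lipschitz. Banach's theorem settles the case $\delta>0$.

Now consider a logit type on a primitive graph with $\delta=0$. By Brouwer's theorem, $\Phi$ has a fixed point $\mu^*$. Along any flow, $\|\mu_t-\mu^*\|$ decreases to some $a\geq0$. A limit point $\omega$ of the flow satisfies $\|\Phi^j(\omega)-\mu^*\|=a$ for all $j$.

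Suppose that $a>0$. Then the sets $\mathcal S_j=\{x:\Phi^j(\omega)(x)>\mu^*(x)\}$ are nonempty and proper. Equality in (2) forces $\pi'_0(\mathcal S_{j+1}\mid x)=1$ for all $x\in\mathcal S_j$. Softmax policies have full support, so $\mathcal S_{j+1}$ contains all out-neighbors of $\mathcal S_j$. This gives $\mathcal S_d=\mathcal X$, a contradiction. ∎

**Reversible moves.** For longer lookahead, convergence can instead come from symmetry.

**Assumption 2 (Reversibility).** We have $\delta=0$, the edge set is symmetric, and $w(x,u)=\bar w(x,u)+h(u)$ for a symmetric $\bar w$ and some $h$.

This covers undirected graphs with symmetric moving costs and arbitrary location rewards.

**Theorem 2.** Under Assm. 1 and 2, fix $\alpha>0$. There are $C,\lambda>0$, depending only on the game and $\alpha$, with the following property. For every $H\ge1$ there is $\mu^H\in\mathcal P(\mathcal X)$ such that every RH flow of type RE satisfies
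$$\|\mu_t-\mu^H\|\le Ce^{-\lambda t}.$$

The proof exhibits a convex function of the joint law of two consecutive positions that is invariant under swapping them. Each replanning step minimizes this function with one marginal fixed.

### 3.2 Universality

**Simulation of recurrent networks.** A *network* with $n$ neurons is a map $\mathcal N(y)=\sigma(Wy+b)$ on $\mathbb R^n$. Let the integer $\Lambda\ge1$ bound all entries of $W$ and $b$ in absolute value. Put
$$\rho=\frac{(1-\delta)^4}{6(H+7)} .$$

**Theorem 3.** Fix $H\ge2$ and $\delta\in[0,1)$. For every network, there are a crowd game with reset probability $\delta$, states $P_1^+,\dots,P_n^+$ and a number $C=\operatorname{poly}(n,\Lambda)$ such that the following hold.

1. The graph is primitive and has $\operatorname{poly}(n,\Lambda)$ states. Congestion is linear, and rewards are bounded by a constant depending only on $H$ and $\delta$.
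2. For each $y\in[0,1]^n$, there is an initial MF $\mu_0$, affine in $y$, with the following property. Along every $\epsilon$-RH flow from $\mu_0$ with $0\le\epsilon\le C^{-2}$, the readout $y_t=\frac n\rho(\mu_t(P_j^+))_{j\le n}$ satisfies
$$\|y_{t+4}-\mathcal N(y_t)\|_\infty\le C\sqrt\epsilon\qquad\text{for all }t\ge0 .$$
In the same norm, $y_0,y_1$ are within $C\sqrt\epsilon$ of $y$, and $y_2,y_3$ are within $C\sqrt\epsilon$ of $\mathcal N(y)$.
3. The RH NE flow from $\mu_0$ is unique, and its readout is $y_t=\mathcal N^{\lfloor(t+2)/4\rfloor}(y)$.

The construction uses plans that are never carried out. Agents choose among lanes leading to congested targets exactly $H$ steps away. One step later, they see a large penalty behind the targets and leave their lanes through costly exits. The anticipated congestion has by then sorted them into separate streams, and the exits feed these streams into new decisions. This needs $H\ge2$, because a lane must lie between the decision and its target.

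**Hardness of prediction.** For Boolean networks, saturation removes the error in Thm. 3 at every step. The simulation then remains correct forever.

**Theorem 4.** Fix $H\ge2$ and a rational $\delta\in[0,1)$. Suppose we are given a crowd game with reset probability $\delta$, an MF $\mu_0$, a set $\mathcal A\subseteq\mathcal X$, an accuracy $\epsilon>0$ and a time $T$. We are promised that one of the following holds:

- (a) every $\epsilon$-RH flow from $\mu_0$ has $\mu_t(\mathcal A)\ge\rho/3$ for all $t\ge T$;
- (b) every $\epsilon$-RH flow from $\mu_0$ has $\mu_t(\mathcal A)\le\rho/6$ for all $t\ge0$.

Deciding between (a) and (b) is PSPACE-hard for binary $T$, and P-hard under log-space reductions for unary $T$. This remains true for primitive graphs, bounded rewards and costs $c_x(a)=\kappa_xa$, with $\epsilon$ and all $\kappa_x$ at least $1/\operatorname{poly}(|\mathcal X|)$.

By Lemma 1, the result applies to RH NE and to all three logit types at an inverse polynomial temperature. In these same games, the constant $B$ of Prop. 1 is polynomial. Hence the long-run average of the full-horizon NE is $\bar\mu$, which solves a convex quadratic program and is computable in polynomial time. Unless P = PSPACE, bounded lookahead makes this population strictly harder to predict.

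**Parallel computation of RH equilibria.** Consider an idealized version of the parallel algorithm of Eich et al. (2024), in which each sweep solves all windows exactly and passes each result to the next window. After $k$ sweeps, the estimate at any time is either exact or the result of $k$ RH steps from some MF. Under Thm. 1 with $\delta>0$, or under Thm. 2, accuracy $\eta$ therefore takes $O(\log(1/\eta))$ sweeps, regardless of the duration.

For general crowd games with $H\ge2$, Thm. 4 excludes every algorithm with polylogarithmic parallel time and polynomial work, unless NC = P.

**One game for every lookahead.** The games above depend on $H$. One might hope that each fixed game becomes predictable once $H$ is large enough. Without mixing or noise, this is false.

**Theorem 5.** There is one crowd game, with $\delta=0$, linear congestion and rational data, with the following property. For every $H\ge2$, it is undecidable whether the RH NE flow from a given rational $\mu_0$ converges, even under the promise that this flow is unique.

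This game does not satisfy Assm. 1. For each fixed $H\geq2$, the same proof also gives a game that does.

## 4 Examples

**A six-state oscillator.** Take $H=2$, $\delta=0$ and states $R,\ell_1,I,\ell_2,z,\dagger$, with the following edges:

- $R\to R$, $R\to\ell_1$, $I\to\ell_2$, $\ell_1\to z$ and $\ell_2\to z$, with reward $0$;
- the exits $\ell_1\to I$ and $\ell_2\to R$, with reward $-3$;
- $z\to\dagger$, with reward $\frac18-\mu(z)$, and $\dagger\to R$, with reward $-6$.

Start with all mass at $R$. Agents at $I$ plan to visit $z$, and agents at $R$ join them until the forecast mass there is $\frac18$. One step later, both groups see $\dagger$ and exit. Thus $\mu_{t+2}(I)=\frac18-\mu_t(I)$ along the RH NE flow. The flow has period four, driven by congestion at a state that nobody visits.

**Chaos.** On $[0,1]$, the tent map is $x\mapsto2\sigma(x)-4\sigma(x-\frac12)$. Take
$$W=\begin{pmatrix}2&-4\\2&-4\end{pmatrix},\qquad b=\begin{pmatrix}0\\-1/2\end{pmatrix},\qquad y=\big(\sigma(x),\sigma(x-\tfrac12)\big).$$
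By Thm. 3, the quantity $2y_{4j,1}-4y_{4j,2}$ follows the tent map exactly along the RH NE flow. This works for every $\delta<1$, however quickly individual agents forget their starting state.

**Arbitrary dynamics.** Let $f$ be a continuous self-map of a cube. By Cybenko (1989), $f$ can be uniformly approximated by maps $\tilde f(x)=D\sigma(Ax+a)$. If we first shrink the values of $f$ slightly towards the center, then $\tilde f$ also maps the cube into itself. Take $W=AD$, $b=a$ and $y=\sigma(Ax+a)$. The RH NE readout then satisfies $Dy_{4j}=\tilde f^{\,j+1}(x)$ for all $j\ge0$.

## 5 Conclusion

In mixing crowd games with strongly increasing congestion, entropy-regularized agents settle when they look one step ahead, and they stay near a stationary state when they plan to the end. For every fixed lookahead of at least two steps, such games can carry out arbitrary polynomial-space computations at low temperature. Monotonicity therefore makes each planning window easy without making the resulting behavior predictable. Reversibility restores convergence for the regularized type.

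Two questions remain open here. We do not know whether Thm. 2 extends to Q$^\pi$RE and Q$^*$RE. We also have not determined the largest temperature at which the hardness in Thm. 4 persists.

## A Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* If $\pi$ is the softmax of a vector $Q$ and $\mathcal H(\pi)$ is its entropy, then
$$\langle\pi,Q\rangle+\alpha\mathcal H(\pi)=\alpha\log\sum_ue^{Q(u)/\alpha}\ge\max Q .$$
Hence $\langle\pi,Q\rangle\ge\max Q-\alpha\log|\mathcal X|$. For Q$^*$RE, insert this bound into (1). For Q$^\pi$RE, backward induction gives $V_s\ge V_s^*-(H+1-s)\alpha\log|\mathcal X|$. An RE policy maximizes the payoff plus a bonus in $[0,\alpha(H+1)\log|\mathcal X|]$, which gives the same bound.

Changing the rewards by at most $\eta$ leaves the forecast of a policy unchanged and moves every payoff by at most $(H+1)\eta$. This proves the second claim. ∎

**Lemma 2.** Under Assm. 1, there is $B$ such that the optimal values, regularized with temperature $\alpha\geq 0$, satisfy $\operatorname{sp}V_s\le B$ for every horizon and every sequence of MFs.

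*Proof.* The stage payoff, including the entropy bonus, lies in a fixed interval of some length $R_0$. If $\delta>0$, then $\operatorname{sp}V_s\le R_0+q\operatorname{sp}V_{s+1}$, so $B=R_0/\delta$ works.

If $\delta=0$, take $B=dR_0$. The bound is immediate when at most $d$ steps remain. Otherwise, it follows because every agent can walk to a maximizer of $V_{s+d}$ in exactly $d$ steps. ∎

*Proof of Prop. 1.* By first-order optimality, $\bar\gamma$ also maximizes $\mathcal R(\gamma)-\langle c(\bar\mu),\gamma^1\rangle$ over stationary $\gamma$. Call this maximum $\bar J$.

Let $\bar V$ be the optimal $T$-step value against the constant MF $\bar\mu$. Repeating an optimal $T$-step policy forever earns at least $\min\bar V$ per block. Any limit point of its time-averaged state-action laws is stationary, so concavity gives $\min\bar V\le T\bar J$. By Lemma 2, the state-action laws $\gamma_t$ of the equilibrium therefore satisfy
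$$\sum_{t<T}\big(\mathcal R(\gamma_t)-\langle c(\bar\mu),\mu_t\rangle\big)\le T\big(\mathcal R(\bar\gamma)-\langle c(\bar\mu),\bar\mu\rangle\big)+B .$$

The equilibrium value satisfies $\langle\mu_0,V_0\rangle\ge\langle\bar\mu,V_0\rangle-B$. An agent started from $\bar\mu$ can follow $\bar\gamma$, so
$$\sum_{t<T}\big(\mathcal R(\gamma_t)-\langle c(\mu_t),\mu_t\rangle\big)\ge\sum_{t<T}\big(\mathcal R(\bar\gamma)-\langle c(\mu_t),\bar\mu\rangle\big)-B .$$
Subtracting the second inequality from the first proves the claim. ∎

## B Proof of Theorem 2

An RH step is an entropic proximal step of the kind studied by Peyré (2015). Reversibility turns consecutive steps into an alternating minimization (Csiszár and Tusnády 1984). Bounding the optimality gap by the divergence from a Gibbs measure is an idea from mean field Langevin dynamics (Nitanda, Wu, and Suzuki 2022; Chizat 2022).

**The continuation cost.** For $\xi\in\mathcal P(\mathcal X)$, let
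$$\Psi_0(\xi)=\min\Big\{\sum_{s=1}^H\big(F(\omega_s^1)-\mathcal R(\omega_s)\big):\ \omega_s\in\mathcal P(E),\ \omega_1^1=\xi,\ \omega_{s+1}^1=\omega_s^2\ \text{for } s<H\Big\}.$$
This function is finite, convex and lower semicontinuous.

Take a window RE with forecast $m$ and values $V$. Every feasible sequence $(\omega_s)$ comes from a policy, so
$$\sum_{s=1}^H\big(\mathcal R(\omega_s)-\langle c(m_s),\omega_s^1\rangle\big)\le\langle\xi,V_1\rangle .$$
Also, $F(\omega_s^1)\ge F(m_s)+\langle c(m_s),\omega^1_s-m_s\rangle$. Both inequalities are equalities for the equilibrium itself. Hence
$$\Psi_0(\xi)\ge\Psi_0(m_1)-\langle V_1,\xi-m_1\rangle .$$

Put $\Psi(\xi)=(\Psi_0(\xi)-\langle h,\xi\rangle)/\alpha$, and put $K=e^{\bar w/\alpha}$ on $E$. Let $U_{t+1}=(V_1+h)/\alpha$ for the window at time $t$, and let $\gamma_t$ be the implemented state-action law at time $t$. Then
$$\gamma_t(x,u)=\mu_t(x)\frac{K(x,u)e^{U_{t+1}(u)}}{\sum_{u'}K(x,u')e^{U_{t+1}(u')}},\qquad\Psi(\xi)\ge\Psi(\mu_{t+1})-\langle U_{t+1},\xi-\mu_{t+1}\rangle .\tag{3}$$

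**The Lyapunov function.** On $\mathcal P(E)$, define
$$G(\gamma)=\sum_E\gamma\log\frac\gamma K+\Psi(\gamma^1)+\Psi(\gamma^2).$$
Since $K$ is symmetric, $G(\gamma^\top)=G(\gamma)$. By Pinsker's inequality, $G$ is $1$-strongly convex in $\|\cdot\|$. It therefore has a unique minimizer $\gamma_*$, and
$$\Delta_t:=G(\gamma_t)-G(\gamma_*)\ge\tfrac12\|\gamma_t-\gamma_*\|^2 .$$

Fix $t\ge1$, and define $g\in\mathcal P(E)$ by $g(x,u)\propto K(x,u)e^{U_t(x)+U_{t+1}(u)}$. Applying (3) to both marginals gives, for all $\gamma$,
$$G(\gamma)-G(\gamma_t)\ge\mathrm{KL}(\gamma\|g)-\mathrm{KL}(\gamma_t\|g).\tag{4}$$

The laws $\gamma_t$ and $g$ have the same conditional law of $u$ given $x$. By symmetry of $K$, the laws $\gamma_{t-1}^\top$ and $g$ have the same conditional law of $x$ given $u$. Thus $\gamma_{t-1}^\top(x,u)=\varphi(u)g(x,u)$ with $\varphi=\mu_{t-1}/g^2$, and
$$a:=\mathrm{KL}(\gamma_{t-1}^\top\|g)=\mathrm{KL}(\mu_{t-1}\|g^2),\qquad a':=\mathrm{KL}(\gamma_t\|g)=\mathrm{KL}(\mu_t\|g^1).$$
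Taking $\gamma=\gamma_*$ and $\gamma=\gamma_{t-1}^\top$ in (4) yields
$$\Delta_t\le a',\qquad\Delta_{t-1}-\Delta_t\ge a-a' .\tag{5}$$

**The rate.** By Lemma 2, every entry of $g$ is at least
$$g_0=|E|^{-1}\exp\big(-(\operatorname{sp}\bar w+2\operatorname{sp}h+2B)/\alpha\big),$$
which does not depend on $t$ or $H$.

Write $\operatorname{Ent}(\varphi)=\mathbb E[\varphi\log\varphi]-\mathbb E\varphi\log\mathbb E\varphi$, and recall that $\operatorname{Ent}(\varphi)\ge\operatorname{Var}(\sqrt\varphi)$. The first marginal of $\gamma_{t-1}^\top$ is $\mu_t$, so the chain rule gives
$$a-a'=\sum_xg^1(x)\operatorname{Ent}_{g(\cdot\mid x)}(\varphi)\ge\sum_xg^1(x)\operatorname{Var}_{g(\cdot\mid x)}(\sqrt\varphi).$$
If $u$ and $u'$ have a common neighbor, the last sum is at least $g_0^2(\sqrt{\varphi(u)}-\sqrt{\varphi(u')})^2$. By primitivity, any two states are linked by a chain of fewer than $|\mathcal X|$ such pairs. Hence $\operatorname{sp}\sqrt\varphi\le|\mathcal X|\sqrt{a-a'}/g_0$.

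Using $\mathrm{KL}\le\chi^2$ and $\varphi\le1/g_0$, we obtain
$$a'\le a\le\tfrac14(\operatorname{sp}\varphi)^2\le(\max\varphi)(\operatorname{sp}\sqrt\varphi)^2\le|\mathcal X|^2g_0^{-3}(a-a').$$
Together with (5), this gives $\Delta_t\le\Delta_{t-1}/(1+g_0^3|\mathcal X|^{-2})$. The first bound in (5) also gives $\Delta_1\le\log(1/g_0)$. The theorem follows with $\mu^H=\gamma_*^1$. ∎

## C Routing Boards

We first realize a network by repeated play of a static congestion game. Appendices D and F embed this static game into crowd games.

A *board* consists of *junctions*, *targets* and *lanes*.

- A lane $\ell$ joins a junction $d(\ell)$ to a target $z(\ell)$. It also has a *successor* junction $d^+(\ell)$.
- At load $a$, target $z$ has price $\psi_z(a)=\kappa_z(a-\theta_z)$, with $0\le\kappa_z\le1$ and $|\theta_z|\le1$. It is *free* if $\kappa_z=0$.
- The lanes form a forest on the junctions and targets. Each component has at most one free target.
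- One junction $R$ is the *hub*. It has an *idle lane* to a private free target, with successor $R$.

A *routing* $f$ of junction masses $\xi\ge0$ divides each $\xi(d)$ among the lanes of $d$. The load $f(z)$ is the total flow on the lanes to $z$, and the price of a lane is that of its target. The *gap* of $f$ is
$$\sum_\ell f(\ell)\,\big(\text{price of }\ell-\text{lowest price among the lanes of }d(\ell)\big).$$
A routing with gap zero is *balanced*.

**Lemma 3.** Consider a component with at most $Z$ targets whose nonzero slopes are at least $1/k$. Let $f$ route $\xi$ with gap at most $\zeta$, and let $f^*$ be a balanced routing of $\xi^*$. Put $e=\|\xi-\xi^*\|$. Then every lane satisfies
$$|f(\ell)-f^*(\ell)|\le\sqrt{Zk}\,(\sqrt\zeta+e)+e .$$

*Proof.* Let $D^2=\sum_z\kappa_z(f(z)-f^*(z))^2$. Then $D^2$ is the sum, over all lanes, of the price difference times the flow difference. Since $\kappa_z\le1$, each price differs by at most $D$ between the two routings. The same holds for the lowest price at each junction.

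Split each lane's price into the lowest price at its junction and a nonnegative excess. The lowest prices contribute at most $De$ to the sum. The excesses contribute at most the sum of the two gaps, because the cross terms are nonpositive. Thus $D^2\le De+\zeta$, and $D\le\sqrt\zeta+e$.

Now delete $\ell$ and take a side of the tree with no free target. On that side, total junction mass minus total load equals $\pm f(\ell)$, and likewise for $f^*$. The Cauchy–Schwarz inequality gives the claim. ∎

**The board of a network.** Put
$$\tau=\frac1{6(H+7)},\qquad k=\lceil q^{-4}(n+1)(\Lambda+1)\rceil,\qquad\beta=\frac{q^2\tau}{nk},$$
so that $\rho=q^2nk\beta$. For $1\le i,j\le n$, define
$$A_{ij}^\pm=1+\max(\pm W_{ij},0),\qquad A_{0j}^\pm=kq^4-\sum_{i=1}^nA_{ij}^\pm,\qquad o_i=\sum_{j=1}^nA_{ij}^--b_i .$$
All the numbers $A^\pm_{ij}$ and $A^\pm_{0j}$ lie in $[1,k]$, and $|1+o_i|\le k\leq1/\beta$.

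The junctions are the hub $R$ and, for each neuron $j$, supplies $S_{j,1},\dots,S_{j,k}$, an input $I_j$ and outputs $P_j^+,P_j^-$. There are three kinds of components.

*Hub.* Besides its idle lane, $R$ has one lane for each supply, with that supply as successor. Each such lane has a private target with price $a-\beta/q^2$. If $\xi(R)\ge\tau$, it is balanced to send $\beta/q^2$ along each of these lanes and the rest along the idle lane.

*Neuron $j$.* This component has targets $z_0,\dots,z_k$.

- The price of $z_0$ is $a-\beta(1+o_j)$. The prices of $z_1,\dots,z_{k-1}$ are $a-\beta$, and $z_k$ is free.
- The input $I_j$ has a single lane, to $z_0$, with successor $R$.
- Supply $S_{j,i}$ has a left lane to $z_{i-1}$ with successor $P_j^-$, and a right lane to $z_i$ with successor $P_j^+$.

Suppose that every supply has mass $\beta$, and let $v=\sigma(\xi(I_j)/\beta-o_j)$. Let every supply send $\beta v$ right and $\beta(1-v)$ left. Then $z_1,\dots,z_k$ have price zero, and $z_0$ has price $\beta(\xi(I_j)/\beta-o_j-v)$. This price is zero if $0<v<1$, nonpositive if $v=0$, and nonnegative if $v=1$. So the routing is balanced. The component thus produces $k$ copies of the saturated input and $k$ copies of its complement.

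*Splitters.* Each output $P_j^\pm$ has lanes $i=0,\dots,n$ to private targets with prices $a/A_{ij}^\pm$. The successor of lane $i$ is $I_i$, where $I_0=R$. It is balanced to send the fraction $A_{ij}^\pm/(kq^4)$ of the mass along lane $i$.

If $P_j^+$ and $P^-_j$ have masses $\frac\rho nv_j$ and $\frac\rho n(1-v_j)$ for all $j$, then $q^2$ times the total flow with successor $I_i$, for $i\geq1$, equals
$$\beta\sum_j\big(A_{ij}^+v_j+A_{ij}^-(1-v_j)\big)=\beta\big((Wv+b)_i+o_i\big).\tag{6}$$

**Runs.** For $y\in[0,1]^n$, define lane flows $f^y$ as follows:

- the lanes from the hub to the supplies carry $\beta/q^2$;
- the right and left lanes of neuron $j$ carry $\beta y_j$ and $\beta(1-y_j)$;
- the splitters route the masses $\frac\rho ny_j$ and $\frac\rho n(1-y_j)$ in the balanced way;
- the input lanes and the idle lane are empty.

The total of $f^y$ is at most $3\tau$.

A *$\zeta$-run from $y$* is a sequence of junction masses $\xi_t$ and routings $f_t$ of $\xi_t$, for $t\geq0$, each with gap at most $\zeta$. With $f_{-2}=f_{-1}=f^y$, we require
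$$\Big|\xi_{t+2}(d)-q^2\sum_{\ell:\,d^+(\ell)=d}f_t(\ell)\Big|\le\zeta\qquad\text{for all }d\ne R,\ t\ge-2 .\tag{7}$$

Below, $\approx$ means equality up to $\operatorname{poly}(n,\Lambda)\sqrt\zeta$ in each coordinate, uniformly in $t$.

**Lemma 4.** Let $\zeta\le1$, and consider a $\zeta$-run from $y$ with $\xi_t(R)\ge\tau$ for all $t$. Then $y_t=\frac n\rho(\xi_t(P_j^+))_j$ satisfies $y_0,y_1\approx y$, $\;y_2,y_3\approx\mathcal N(y)$, and $y_{t+4}\approx\mathcal N(y_t)$ for all $t\ge0$.

*Proof.* Apply Lemma 3 to the hub. Together with (7), it shows that every supply has mass $\approx\beta$ at every $t\ge0$.

Let $v_{t,j}=\sigma(\xi_t(I_j)/\beta-o_j)$ for $t\ge0$, and let $v_t=y$ for $t<0$. Apply Lemma 3 to each neuron, comparing with supplies of mass exactly $\beta$ and the actual input mass. By (7),
$$\xi_{t+2}(P_j^+)\approx\tfrac\rho nv_{t,j},\qquad\xi_{t+2}(P_j^-)\approx\tfrac\rho n(1-v_{t,j})\qquad(t\ge-2).$$
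For negative $t$, this follows directly from the definition of $f^y$. In particular, $y_{t+2}\approx v_t$.

Next, apply Lemma 3 to the splitters. By (6) and (7), $v_{t+4}\approx\mathcal N(v_t)$ for $t\ge-2$. The definition of $f^y$ gives the same for $t=-4,-3$. Since $\mathcal N$ is $n\Lambda$-Lipschitz in the maximum norm,
$$y_{t+4}\approx v_{t+2}\approx\mathcal N(v_{t-2})\approx\mathcal N(y_t)\qquad(t\geq0).$$
The claims about $y_0,\dots,y_3$ follow from the same relations. Each estimate involves only a bounded number of time steps, so the errors are uniform in $t$. ∎

## D Proof of Theorem 3

**The game.** Put $L=1+2q^{-2H}$ and $M=2Lq^{-H}$. Replace the idle lane and its target by a loop $R\to R$. The states are the junctions, the remaining lanes and targets, a state $\dagger$, and a directed corridor of $H-2$ states leading to each target. Resets go to $R$. The edges are as follows.

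| Edge | Reward |
|---|---|
| $d(\ell)\to\ell$, the loop at $R$, and corridor edges | $0$ |
| *continue*: from $\ell$ into the corridor of $z(\ell)$, or to $z(\ell)$ if $H=2$ | $0$ |
| *exit*: $\ell\to d^+(\ell)$ | $-L$ |
| $z\to\dagger$ | $-q^{-H}\psi_z(q^{-H}\mu(z))$ |
| $\dagger\to R$ | $-M$ |

This is a crowd game with $c_z(a)=\kappa_zq^{-2H}a$ at targets and no congestion elsewhere. Target rewards have absolute value at most $L-1$. The graph is strongly connected and has a loop, so it is primitive. This proves item 1.

Let $\mu_0(\ell)=qf^y(\ell)$ on lanes and $\mu_0(d)=q^2\sum_{\ell:\,d^+(\ell)=d}f^y(\ell)$ on junctions $d\ne R$. This uses mass at most $6\tau$. Put the rest on $R$.

**Optimal values in a window.** Fix any forecast $m$. Reaching a target from a junction takes at least $H$ steps, with or without resets. It takes exactly $H$ steps only if the agent chooses a lane, continues, and is never reset.

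An agent at a junction at a step $s\ge1$ can therefore reach neither a target nor $\dagger$ within the window. It can also avoid all exits. Hence $V_s^*(d)=0$ for all junctions $d$ and all $s\ge1$. In particular, the reset term in the Bellman equation vanishes. This has three consequences.

1. On a lane at step $0$, exiting is worth $-L$. Continuing reaches the target at step $H-1$ and $\dagger$ at step $H$, so it is worth at most $L-1-q^HM=-L-1$.
2. On a lane at step $1$, exiting is worth $-L$. Continuing reaches the target at step $H$, so it is worth at least $-L+1$.
3. At a junction at step $0$, a lane to $z$ is worth $-\psi_z(q^{-H}m_H(z))$. The loop at $R$ is worth $0$, as the idle lane would be.

**RH flows are runs.** Let $\pi$ be the $\epsilon$-NE used at time $t$. Put $f_t(\ell)=\mu_t(d(\ell))\pi_0(\ell\mid d(\ell))$, counting the loop as the idle lane. For the other lanes and their targets,
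$$\mu_{t+1}(\ell)=qf_t(\ell),\qquad q^{-H}m_H(z)=\sum_{\ell:\,z(\ell)=z}f_t(\ell)\,\pi_1(\text{continue}\mid\ell).$$

By (1) and fact 2, $\sum_\ell qf_t(\ell)\pi_1(\text{exit}\mid\ell)\le\epsilon$. So $q^{-H}m_H(z)$ is within $\epsilon/q$ of the load $f_t(z)$, and the corresponding prices also differ by at most $\epsilon/q$. By (1) and fact 3, the gap of $f_t$ is at most $\epsilon+2\epsilon/q$.

By (1) and fact 1, at each time the mass on lanes that does not choose to exit is at most $\epsilon$. A junction other than $R$ can only be entered through an exit. This proves (7) for $t\ge-1$, and the case $t=-2$ holds by the choice of $\mu_0$. Hence the junction masses of $\mu_t$ and the routings $f_t$ form a $\zeta$-run with $\zeta=3\epsilon/q$.

**The hub stays full.** We show by induction that $\mu_t(R)\ge\frac12\geq\tau$. Suppose that this holds at all earlier times. By Lemma 3, the mass leaving $R$ at each of those times is at most $2\tau$, provided that $\epsilon\le C^{-2}$ for a sufficiently large polynomial $C$.

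An excursion from $R$ visits at most four lanes, three junctions, one corridor, one target and $\dagger$. This is at most $H+7$ states. The mass outside $R$ at time $t$ is therefore at most
$$6\tau+2\tau(H+7)\le\tfrac12 .$$

Lemma 4 now gives item 2, after enlarging $C$.

For $\epsilon=0$, all agents on lanes exit, and the balanced routing is unique by Lemma 3. Thus the flow is unique, and item 2 gives the formula in item 3. ∎

## E Proof of Theorem 4

**Gates.** We implement copy, OR and AND gates by the neurons
$$\sigma(3y_1-1),\qquad\sigma(3y_1+3y_2-1),\qquad\sigma(3y_1+3y_2-4).$$
The constant $0$ is $\sigma(-1)$. On Boolean inputs, each argument is at most $-1$ or at least $2$. Hence a network of these gates satisfies
$$\mathcal N(y)=\mathcal N(\hat y)\in\{0,1\}^n\qquad\text{whenever }\hat y\in\{0,1\}^n\text{ and }\|y-\hat y\|_\infty\le\tfrac16 .\tag{8}$$

**The machine.** Take a deterministic one-tape Turing machine that uses polynomial space, and an input word. Encode the content of each cell, including the state of the head if present, by indicator bits. Each bit of the next configuration is then an OR of boundedly many ANDs of at most three current bits. We may assume that acceptance is signaled by one bit, which remains $1$ once it is set.

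Write the update as a layered circuit of constant depth $D$, and feed the last layer into the first. Initialize the last layer with the initial configuration, and the other layers with their values on that configuration. After $j$ network steps, the last layer holds configuration number $\lceil j/D\rceil$.

Finally, double the number of neurons by adding copies of the acceptance gate. Let $\mathcal A$ consist of the states $P_j^+$ of these copies.

**The reduction.** Apply Thm. 3 with $\Lambda=4$, and put $\epsilon=1/(72C^2)$. Add $\epsilon/(2(H+1))$ to the congestion slope of every state. By Lemma 1, every $\epsilon$-RH flow of the modified game is a $2\epsilon$-RH flow of the original game.

Since $C\sqrt{2\epsilon}=\frac16$, Thm. 3 and (8) show by induction that $y_t$ is within $\frac16$ of $\mathcal N^{\lfloor(t+2)/4\rfloor}(y)$ for all $t$. If the machine does not accept, then $\mu_t(\mathcal A)\le\rho/12$ at all times. If it accepts within $T_0$ steps, then $\mu_t(\mathcal A)\ge5\rho/12$ for all $t\ge T:=4DT_0$.

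For a polynomial-space machine, $T_0$ can be chosen with polynomially many binary digits. For a polynomial-time machine, $T_0$ is itself polynomial. The circuit has constant depth, and all numbers in the game have logarithmic length, so the instance can be written in logarithmic space. This proves both hardness claims. ∎

## F Proof of Theorem 5

**The network.** We use the following result of Siegelmann and Sontag (1995). There are a rational network, a coordinate $y_*$, and a computable map from words to rational initial states in the unit cube, with this property. If a fixed universal Turing machine does not halt on the word, then $y_*$ is always $0$. If it halts, then $y_*$ is $0$ until some step, at which it equals $1$.

Add two neurons, both started at $0$, with updates
$$y_{\rm stop}\leftarrow\sigma(y_{\rm stop}+y_*),\qquad y_{\rm blink}\leftarrow\sigma(1-y_{\rm blink}-y_{\rm stop}).$$
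Subtract a multiple of $y_{\rm stop}$ from the argument of every original neuron, large enough to switch it off when $y_{\rm stop}=1$. If the machine halts, the orbit is eventually constant. Otherwise, $y_{\rm blink}$ alternates forever.

Build the board of this network with $q=1$ and $\tau=1/54$, the value for $H=2$. In a $0$-run with $\xi_t(R)\geq\tau$, all masses other than those on the hub and the idle lane are fixed functions of the last few network states. So these masses converge exactly when the machine halts. It remains to realize such runs as RH NE flows.

For $H=2$, Appendix D does this. We now construct one game for all odd $H\ge3$ and one for all even $H\ge4$. The disjoint union of the three games proves the theorem, with $\mu_0$ supported on the appropriate part. The construction uses the sensitivity of RH control to periodic rewards, which is known from Müller and Grüne (2016).

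**The game for odd $H$.** The states are all junctions, all lanes including the idle lane, a refuge, a trap, and three states $z^-,z^+,z$ for each target. The edges are as follows.

| Edge | Reward |
|---|---|
| $d(\ell)\to\ell$, $\;d\to$ refuge, and the loop at the refuge | $0$ |
| *continue*: $\ell\to z(\ell)^-$ | $0$ |
| *exit*: $\ell\to d^+(\ell)$ | $-5$ |
| $z^-\to z^+$ and $z^-\to z$ | $-6$ |
| $z^+\to z^-$ | $+6$ |
| $z\to$ trap | $9-\psi_z(\mu(z))$ |
| loop at the trap | $-12$ |

**The game for even $H$.** Subdivide every continue edge by one additional state, with reward $0$. In both games, an agent that continues at step $s$ reaches $z^-$ at a step $s'$ with $H-s'\equiv s\pmod2$. For $s\in\{0,1\}$, we have $s'\le H-1$.

**Optimal values.** Recall that $|\psi_z|\le2$ on $[0,1]$. Consider an agent at $z^-$ at step $s'\le H$. Visiting $z$ before step $H$ yields at most $5-12=-7$.

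- If $H-s'$ is even, the best plan circles until the end and is worth $-6$.
- If $H-s'$ is odd, circling until the end is worth $0$. The unique best plan circles and then visits $z$ at step $H$. It is worth $3-\psi_z(m_H(z))\in[1,5]$.

An agent at a junction at an odd step is on lanes only at even steps. It cannot earn a positive amount, so its value is $0$, attained at the refuge. A junction at an even step has value at most $5$. We conclude the following.

1. On a lane at step $0$, exiting is worth $-5$ and continuing is worth $-6$.
2. On a lane at step $1$, exiting is worth at most $0$ and continuing is worth at least $1$.
3. At a junction at step $0$, a lane to $z$ is worth $3-\psi_z(m_H(z))$, which exceeds the value of the refuge.

**RH flows are runs.** Suppose that $\mu_t$ is supported on junctions and lanes. In any window NE, agents starting on lanes exit. By parity, they cannot be at a target at step $H$. Agents starting at junctions take lanes according to some routing $f_t$, and they plan to visit the corresponding targets at step $H$. Hence $m_H(z)=f_t(z)$, and fact 3 shows that $f_t$ is balanced. By Lemma 3, this routing is unique. So $\mu_{t+1}$ is uniquely determined, and it is again supported on junctions and lanes.

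Choose $\mu_0$ as in Appendix D, but divide the remaining mass between $R$ and the idle lane so that junctions and lanes each carry total mass $\frac12$. These totals are preserved. By induction, the supplies, the outputs and the inputs each carry total mass at most $\tau$, so $\mu_t(R)\ge\frac12-3\tau\ge\tau$.

The flow is therefore a $0$-run from $y$ to which Lemma 4 applies. The masses on the hub and the idle lane are determined by conservation. Thus the flow converges if and only if the machine halts. ∎
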